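# The Supra-Linear Speed-Up of Parallel Coordinate Descent Is Transient in Shift-Invariant Quadratic Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel coordinate descent for Bayesian tomography gives each of $N$ processors a square block of an $n\times n$ image and has them scan their blocks in step. In simulations this decimated scan has needed fewer sweeps than the sequential raster scan, a speed-up of more than $N$. We ask whether the gain lasts. We answer for the unconstrained quadratic problem whose Hessian is periodic, shift-invariant and comparable to the inverse of spatial frequency. For $N\le n$, up to powers of $\log n$, the answer has three parts. First, the decimated scan reduces the objective gap of a smooth error to any fraction above $1/\sqrt N$ in a number of sweeps depending only on that fraction, while the raster scan can stall for $n$ sweeps. Second, the gain then reverses: halving the worst-case gap takes $n\sqrt N$ sweeps against $n$ for the raster scan, so the speed-up is only $\sqrt N$. Third, scanning the same blocks alternately by rows and by columns takes at most $n/\sqrt N$ sweeps. We also prove a lower bound for arbitrary fixed orders, under three spectral conditions which do not require shift invariance.

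## 1 Introduction

Maximum *a posteriori* (MAP) tomographic reconstruction is a large optimization problem in which nearly every pair of pixels is coupled. Iterative coordinate descent (ICD) solves it one pixel at a time [2]. Functional substitution (FS), in the manner of De Pierro [3], allows a set of pixels to be updated simultaneously at the price of some under-relaxation [1, 4]. To keep that price low, Zheng, Saquib, Sauer and Bouman [1] take the set to be a widely spaced square lattice, which they shift through the image in raster order.

Their experiments produced a surprise. With modest numbers of processors, the parallel algorithm converged in fewer sweeps than sequential ICD. They attributed this supra-linear speed-up to the decimated pattern, suggested that the pattern might also help a single processor, and left the best pattern open. It does not seem to have been asked whether the advantage survives as the iterations continue.

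Existing theory does not decide this. The frequency analysis in [2] treats the sequential scan. The speed-up theorems for parallel coordinate descent [5, 6] assume fresh random coordinates at every step. For a fixed order, the general estimates of Oswald [7] and of Sun and Ye [8] give about $n^2$ sweeps in our setting when $N\le n$, and do not distinguish among patterns. Sun and Ye showed that fixed orders are slow on the identity plus a multiple of the all-ones matrix; see also [9]. We will find that decimation creates an all-ones component of this kind inside the tomographic Hessian. It causes both the early gain and the later loss.

Here we determine the worst-case rate of the decimated scan, up to logarithms, in the periodic quadratic model of Section 2. For $N\le n$ the results are as follows, with powers of $\log n$ omitted and communication costs neglected.

| Scan | Sweeps to halve the worst-case gap | Speed-up over sequential raster |
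|---|---|---|
| Sequential raster | $n$ | $1$ |
| Decimated, as in [1] | $n\sqrt N$ | $\sqrt N$ |
| Decimated, rows and columns alternating | at most $n/\sqrt N$ | at least $N^{3/2}$ |

We also prove that the early gain is real. For large $n$, and $N$ between a power of $\log n$ and $n$, the convergence curves of the first two scans cross when the initial error is uniform.

Several of our tools are borrowed. The splitting into aliased frequencies is that of local Fourier analysis [10]. Generating functions for stationary projection sequences appear in [11]. Our contraction estimates begin from the usual energy identity for subspace corrections [12]. Alternation of scan directions was proposed for sequential ICD in [2].

## 2 Parallel Functional Substitution in the Quadratic Model

### 2.1 Algorithm and Model

As in Section 4.1 of [1], we replace the log-likelihood by its global quadratic approximation, with projection matrix $A\ge0$ and diagonal weights $D$. We use a Gaussian prior and impose no positivity constraint. Let $H$ be the Hessian of the objective and $e$ the difference between the current image and the MAP estimate. The energy $E(e)=e^*He$ is twice the objective gap.

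A *round* updates a set $S$ of pixels, no two of which are linked by the prior. With $W_{S,i}=\sum_{k\in S}A_{ik}$, we have $\sum_iD_{ii}A_{ij}W_{S,i}=\sum_{k\in S}(A^tDA)_{jk}$. The update of [1, eq. (29)], with the prior included, is therefore

$$e_j\leftarrow e_j-(He)_j/c_j\quad(j\in S),\qquad c_j=\sum_{k\in S}H_{jk}.\tag{1}$$

Let $n=qm$ with $m\ge4$. There are $N=q^2$ processors, each owning an $m\times m$ block. The sets are $S=(s,r)+m\mathbb Z^2$ with $0\le s,r<m$. A *row sweep* visits these $m^2$ sets in raster order, with $s$ varying fastest, and a *column sweep* has $r$ varying fastest. The *decimated scan* repeats row sweeps. For $N=1$ it is sequential raster ICD.

Write $e^T$ for the error after $T$ sweeps. Let $T_{1/2}$ be the least $T$ such that $E(e^T)\le E(e^0)/2$ for every $e^0$. Allowing complex errors does not change $T_{1/2}$, since real and imaginary parts evolve separately and their energies add.

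For an index $k$ in $\mathbb Z_p$ or $\mathbb Z_p^2$, let $|k|$ be its max-norm distance from zero modulo $p$, and put $\langle k\rangle=1+|k|$. Except in Section 4.2, we assume the following.

**(H1)** $H$ is a real symmetric convolution on $\mathbb Z_n^2$, with eigenvalues satisfying $\kappa^{-1}n/\langle\xi\rangle\le\hat h(\xi)\le\kappa\, n/\langle\xi\rangle$.

**(H2)** $H_{jk}\ge0$ whenever $j-k\in m\mathbb Z^2$.

Condition (H1) is the customary circulant model of the $1/r$ response of fully sampled tomography [13], with a prior whose curvature is at most comparable to that of the likelihood at one pixel. Condition (H2) holds when $A\ge0$ and the prior links only adjacent pixels. An example is $H=(n^{-2}-\nabla^2)^{-1/2}-\beta\nabla^2$, where $\nabla^2$ is the discrete Laplacian and $\beta\ge0$ is fixed.

The constants $C$ and $C_0$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\kappa$. We set

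$$g=\min(q,m)=\min(\sqrt N,\ n/\sqrt N).$$

### 2.2 Reduction to a Single Block

Every image is a sum of terms $e^{2\pi i\theta\cdot j/n}v(j\bmod m)$, one for each integer vector $\theta\in(-q/2,q/2]^2$. These terms are orthogonal in energy. Both $H$ and multiplication by the indicator of $S$ preserve $\theta$, so we may study one $\theta$ at a time.

On the $m\times m$ array $v$, a round updates a single pixel. The Hessian acts as a convolution on $\mathbb Z_m^2$, which we again call $H$, with eigenvalues $\lambda(k)=\hat h(\theta+qk)$. For $k\ne0$ we have $q|k|/2\le|\theta+qk|\le3q|k|/2$. Hence

$$\lambda(k)\asymp \frac m{\langle k\rangle}\quad(k\neq0),\qquad \lambda_0:=\lambda(0)\asymp \frac n{\langle\theta\rangle},\qquad m\lesssim\lambda_0\lesssim n.\tag{2}$$

We use unitary Fourier transforms and drop a common factor $N$, so that $E(v)=\sum_k\lambda(k)|\hat v(k)|^2$. Write $H=H^0+H'$, where every entry of $H^0$ is $\lambda_0/m^2$. Thus $H'$ resembles the Hessian of an $m\times m$ image, and $H^0$ is an all-ones component which can be about $q$ times larger.

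The diagonal entry of the reduced Hessian is

$$d=m^{-2}\sum_k\lambda(k)=\sum_{j\in m\mathbb Z_n^2}h(j)e^{-2\pi i\theta\cdot j/n},$$

where $h$ is the original kernel. All the $c_j$ in (1) equal the value $c$ of this sum at $\theta=0$, and (H2) gives $0<d\le c$. With $R=2c-d$, we obtain from (2)

$$c\le R\le2c,\qquad c\asymp1+q/m,\qquad cg\asymp q,\qquad \frac{n^2}{mc}\asymp ng.\tag{3}$$

Write $H=d+L+L^*$, with $L$ strictly lower triangular in the order of the sweep. The change $\Delta$ made by one sweep satisfies

$$(c+L)\Delta=-Hv,\qquad E(v)-E(v+\Delta)=\Delta^*(2c+L+L^*-H)\Delta=R\|\Delta\|^2.\tag{4}$$

### 2.3 The Recursion from Row to Row

Let $J$ place a vector of length $m$ in row $0$, and let $(Uv)(s,r)=v(s,r+1)$. The shift $U$ commutes with $H$ and has eigenvalues $\zeta^{k_2}$, where $\zeta=e^{2\pi i/m}$. The coupling within a row is

$$B=J^*HJ=d+\Lambda+\Lambda^*,$$

with $\Lambda$ strictly lower triangular. Put $K=\Lambda-\Lambda^*$. If we relabel the rows after each is processed, the scan becomes

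$$(c+\Lambda)\delta_t=-J^*Hv_t,\qquad v_{t+1}=U(v_t+J\delta_t).\tag{5}$$

The error after $T$ sweeps is $v_{mT}$. As in (4), step $t$ lowers the energy by $R\|\delta_t\|^2$.

For $z^m\neq1$, define

$$\Gamma(z)=2(c+\Lambda)+2J^*HU(z-U)^{-1}J=R+K+F(z),$$

where $F(z)=J^*H(z+U)(z-U)^{-1}J$. The matrix $F(z)$ is circulant, and its eigenvalues satisfy

$$F_{k_1}(z)=\frac1m\sum_{l}\lambda(k_1,l)\frac{z+\zeta^l}{z-\zeta^l},\qquad \operatorname{Re}F_{k_1}(z)=\frac{|z|^2-1}m\sum_l\frac{\lambda(k_1,l)}{|z-\zeta^l|^2}.\tag{6}$$

A superscript $0$ or a prime will denote the part of a matrix coming from $H^0$ or $H'$. The Appendix shows that

$$\|B'\|\lesssim\log m,\qquad\|\Lambda'\|\lesssim\log^2m,\qquad\|\Lambda^0\|\le\lambda_0/m.\tag{7}$$

It also shows that the block of $\Lambda^0$ on the nonzero frequencies is diagonal, with entries $O(\lambda_0/(m\langle k_1\rangle))$.

## 3 Convergence of the Decimated Scan

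### 3.1 Rapid Initial Descent

In this subsection $N\le n$, so that $R\asymp c\asymp1$ and $\lambda_0\lesssim m^2$. We will see that the first row of updates converts most of a smooth error into an error confined to that row, and that the latter decays quickly.

Consider first an error confined to one row. Let $v_0=0$, replace the first equation of (5) at $t=0$ by $(c+\Lambda)\delta_0=f$ for some vector $f$, and follow (5) otherwise. For $|z|>1$, the transforms $\delta(z)=\sum\delta_tz^{-t}$ and $v(z)=\sum v_tz^{-t}$ satisfy

$$v(z)=(z-U)^{-1}UJ\delta(z),\qquad\Gamma(z)\delta(z)=2f.$$

Since $K$ is skew-Hermitian,

$$R\|\delta\|^2+\delta^*(\operatorname{Re}F)\delta\le2\|\delta\|\|f\|,$$

and both terms on the left are non-negative. Hence $\|\delta\|\lesssim\|f\|$, and by (6),

$$(|z|^2-1)E(v(z))=\delta^*(\operatorname{Re}F)\delta\lesssim\|f\|^2\min(1,\|\operatorname{Re}F(z)\|).\tag{8}$$

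Average (8) over the circle $|z|=1+1/(mT)$. The energies $E(v_t)$ are non-increasing for $t\ge1$. By Parseval's identity, the left side therefore averages to at least

$$(1-|z|^{-2mT})E(v_{mT})\ge\tfrac34E(v_{mT}).$$

For the right side, let $a_l=\max_{k_1}\lambda(k_1,l)$, and let $\phi_l\in[-\pi,\pi]$ be the angle between $z$ and $\zeta^l$. Then

$$\|\operatorname{Re}F(z)\|\lesssim\sum_l\frac{a_l}{m^2T\phi_l^2}.$$

We have $\int_{\mathbb R}\min(1,a/\phi^2)\,d\phi=4\sqrt a$, and (2) gives $\sum_l\sqrt{a_l}\lesssim m+\sqrt{\lambda_0}\lesssim m$. Consequently

$$E(v_{mT})\lesssim\|f\|^2/\sqrt T.\tag{9}$$

Now run (5) from $v_0\equiv1$, whose energy is $E_0=\lambda_0m^2$. For an integer $1\le\tau\le m$, let $p$ have its first $\tau$ entries equal to $-m^2/\tau$ and the others zero. Put $y=\lambda_0\tau/m^2$, so that $\|p\|^2=E_0/y$. We split

$$v_1=U(v_0+Jp)+UJ(\delta_0-p).$$

The first part has mean zero. Its energy is $p^*B'p\lesssim E_0(\log m)/y$, and later steps cannot increase it.

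The second part is of the kind just considered, with

$$f=(c+\Lambda)(\delta_0-p)=-(\lambda_0\mathbf 1+\Lambda^0p)-(c+\Lambda')p.$$

Entry $s$ of $\lambda_0\mathbf 1+\Lambda^0p$ is $\lambda_0\max(0,1-s/\tau)$, so its squared norm is at most $\lambda_0^2\tau=yE_0$. By (7) and (9),

$$\frac{E(v_{mT})}{E_0}\lesssim\frac{\log m}y+\frac1{\sqrt T}\Big(y+\frac{\log^4m}y\Big).$$

Let $Y=T^{1/4}\log^2m$ and choose $\tau=\min(m,\lceil Ym^2/\lambda_0\rceil)$. Then $\min(Y,\lambda_0/m)\le y\lesssim Y$. For $T\ge\log^8m$ this gives

$$E(v_{mT})/E_0\lesssim T^{-1/4}\log^2m+(m/\lambda_0)\log m.$$

For smaller $T$ the same bound is trivial.

Finally, $m/\lambda_0\asymp\langle\theta\rangle/q$. An image whose frequencies all satisfy $|\xi|<q/2$ has a constant $v$ for each $\theta$. Summing over $\theta$ proves the following theorem, whose bound is trivial when $\Omega\ge q/2$.

**Theorem 1.** *Assume (H1), (H2) and $N\le n$. If $e^0$ contains only frequencies $|\xi|\le\Omega$, then for all $T\geq 1$ the decimated scan satisfies*

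$$E(e^T)\le C\Big(\frac{\log^2m}{T^{1/4}}+\frac{(1+\Omega)\log m}{\sqrt N}\Big)E(e^0).$$

### 3.2 A Slowly Decaying Mode

The floor in Theorem 1 is real. It comes from a mode consisting mainly of horizontal stripes with the period of the blocks. To find it we take $\theta=0$, so that $\lambda_0\asymp n$, and drop the restriction $N\le n$.

For $b\in\mathbb C^m$ and $z^m\ne1$, define $\ell(v)=b^*J^*H(z-U)^{-1}v$. From (5) and the identity $U(z-U)^{-1}=z(z-U)^{-1}-I$,

$$\ell(v_{t+1})=z\,\ell(v_t)+\tfrac12b^*\Gamma(z)\delta_t.\tag{10}$$

The Cauchy–Schwarz inequality gives

$$|\ell(v)|^2\le Q\,E(v),\qquad Q=\frac1m\sum_k\frac{|\hat b(k_1)|^2\lambda(k)}{|z-\zeta^{k_2}|^2},\tag{11}$$

with equality for some $v\neq0$. We will use pairs $(z,b)$ satisfying

$$|z-\zeta|\asymp\frac1n,\quad|z-1|\asymp\frac1m,\quad|z-\zeta^l|\gtrsim\frac{\langle l\rangle}m\ \ (l\ne1),\quad\hat b(0)=1,\quad\|b\|\lesssim1.\tag{12}$$

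For such a pair, the terms of $Q$ with $k_2=1$ total $\asymp n^2$. The term $k=0$ is $O(nm)$, and the others total $O(m^2)$. For a constant array $v$ we have $|\ell(v)|^2=\lambda_0E(v)/(m|z-1|^2)$. Thus

$$Q\asymp n^2,\qquad\text{and}\qquad|\ell(v)|^2\asymp Q\,E(v)/q\quad\text{for constant }v.\tag{13}$$

**An exact mode for large $g$.** Suppose that $g\ge C_0\log^2m$, with $C_0$ sufficiently large. We seek $z$ for which $\Gamma(z)$ is singular. Use the variable $w=(z+\zeta)/(z-\zeta)$ on the disc $|w-w_0|\le|w_0|/2$, where

$$w_0=-\frac{\lambda_0}{\lambda(0,1)}\,\frac{\zeta+1}{\zeta-1},\qquad|w_0|\asymp n.$$

On this disc $|z-\zeta|=2/|w-1|\asymp1/n$, which is small compared with $1/m$. The conditions on $z$ in (12) therefore hold. In addition,

$$\frac{z+1}{z-1}-\frac{\zeta+1}{\zeta-1}=O(m^2/n).$$

It follows from (2) and (6) that

$$F_0(z)=\frac{\lambda(0,1)}m(w-w_0)+O(m),\qquad F_{k_1}(z)=\frac{\lambda(k_1,1)}m\,w+O\Big(\frac{m\log m}{\langle k_1\rangle}\Big)\quad(k_1\ne0).$$

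Let $X$ be the block of $\Gamma(z)$ on the frequencies $k_1\neq0$. There $F+K^0$ is diagonal, and $K^0$ contributes only $O(q/\langle k_1\rangle)$. The diagonal entries thus have modulus $\gtrsim n/\langle k_1\rangle\ge q$. The rest of $X$ comes from $R+K'$, whose norm is

$$O(1+q/m+\log^2m)=O(q/C_0).$$

Hence $X$ is invertible and $\|X^{-1}\|\lesssim1/q$.

The off-diagonal blocks of $\Gamma(z)$ have norm at most $\|K\|\lesssim q$. The scalar Schur complement of $X$ is therefore analytic on the disc and equals

$$\frac{\lambda(0,1)}m(w-w_0)+O(m+q).$$

On the boundary of the disc the first term has modulus $\asymp n$, while $m+q\le2n/g$. By Rouché's theorem the Schur complement has a zero in the disc.

At this zero there is a vector $b$ with $b^*\Gamma(z)=0$, $\hat b(0)=1$ and $\|b\|\le1+\|K\|\|X^{-1}\|\lesssim1$. So (12) holds. Taking the real part of $b^*\Gamma(z)b=0$ and using (6) yields

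$$1-|z|^2=R\|b\|^2/Q\asymp c/n^2.$$

By (10), $\ell(v_t)=z^t\ell(v_0)$. Thus $z^m$ is an eigenvalue of the sweep, and (3) gives

$$|z|^{2mT}\ge e^{-CT/(ng)}.\tag{14}$$

**An approximate mode for any $g$.** Let $b$ be the constant unit vector, and let $z=e^{i\phi}$ with $0<\phi<2\pi/m$. On this interval $iF_0(z)$ is real and runs from $+\infty$ to $-\infty$. Choose $\phi$ so that it vanishes, and put $\epsilon=2\pi/m-\phi$. By (2) and (6),

$$\lambda_0\cot(\phi/2)=\lambda(0,1)\cot(\epsilon/2)+O(m^2).$$

Since $m\ge4$, both cotangents are comparable to the reciprocals of their arguments. If $\phi\le\pi/m$, the right side is $O(m^2)$, which forces $\phi\gtrsim n/m^2\ge1/m$. So $\phi\asymp1/m$ in all cases, and the left side is $\asymp nm$. As $1/\epsilon\gtrsim m$, the equation now gives $1/\epsilon\asymp n$. Hence (12) holds again.

Here $\Gamma(z)^*b=(R-K)b$, which has norm $O(c(g+\log^2m))$ by (3) and (7). The energy identity gives

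$$\sum_{t<mT}\|\delta_t\|\le\big(mT\,E(v_0)/R\big)^{1/2}.$$

Iterating (10) with $|z|=1$, and using (3), (11) and (13), we find

$$\sqrt{\frac{E(v_{mT})}{E(v_0)}}\ \ge\ \frac{|\ell(v_0)|}{\sqrt{Q\,E(v_0)}}-C(g+\log^2m)\sqrt{\frac T{ng}}.\tag{15}$$

### 3.3 The Worst-Case Rate

For $g\ge C_0\log^2m$, (14) gives $T_{1/2}\gtrsim ng$. For smaller $g$, take $v_0$ with equality in (11). Then (15) gives $T_{1/2}\gtrsim ng/\log^4m$.

For a uniform initial error, (11), (13) and (14) bound the energy from below when $g\ge C_0\log^2m$. When $N=1$, (13) and (15) do the same.

It remains to bound $T_{1/2}$ from above, for every $\theta$. Let $Z$ multiply frequency $k$ by $(\langle k\rangle/m)^{1/2}$. Then $\|Z\|\le1$, and by (2) the energy of $v$ at any frequency is at most a constant times the squared modulus of $ZHv$ at that frequency. The Appendix proves

$$\|ZL\|\lesssim n\,m^{-1/2}\log m.\tag{16}$$

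Since also $c\lesssim nm^{-1/2}$, equations (3) and (4) give

$$E(v)\lesssim\|Z(c+L)\Delta\|^2\lesssim\frac{n^2\log^2m}m\|\Delta\|^2\lesssim ng\log^2m\,\big(E(v)-E(v+\Delta)\big).$$

We have proved the following.

**Theorem 2.** *Assume (H1) and (H2), and let $g=\min(\sqrt N,n/\sqrt N)$. The decimated scan has these properties.*

*(a) Each sweep removes at least a fraction $1/(Cng\log^2m)$ of the energy, and*

$$\frac{ng}{C\log^4m}\le T_{1/2}\le C\,ng\log^2m.$$

*(b) If $g\ge C_0\log^2m$, the spectral radius of a sweep is at least $1-C/(ng)$. For a uniform initial error and all $T$,*

$$E(e^T)\ge\frac{e^{-CT/(ng)}}{C\sqrt N}\,E(e^0).$$

*(c) If $N=1$, a uniform initial error satisfies $E(e^T)\ge E(e^0)/C$ for $T\le n/(C\log^4n)$.*

A sweep takes $n^2/N$ rounds, so the worst-case speed-up over sequential raster ICD is $N/g$ up to logarithms. For $N\le n$ this is $\sqrt N$. In that range $c\asymp1$, so the under-relaxation factor stays bounded away from zero and gives no warning of the loss.

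The two theorems also show that the convergence curves cross. Let $C_1$ be a sufficiently large constant, let $n$ be large, and suppose $C_1\log^4n\le N\le n$. Start both scans from the same uniform error. By Theorem 1 and part (c), the decimated scan has the smaller gap for

$$C_1\log^8n\le T\le n/(C_1\log^4n).$$

By parts (a) and (b), it has the larger gap for every $T\ge C_1n\log^3n$.

## 4 Changing the Scan Order

### 4.1 Alternating Rows and Columns

Horizontal stripes are favored only by the row sweep, which suggests following it with a column sweep. Let $\Pi$ project onto the frequencies $k\ne0$ with $|k_1|\ge|k_2|$. For the row sweep, the Appendix improves (16) on these frequencies to

$$\|\Pi ZL\|+\|\Pi ZL^*\|\lesssim(m^{1/2}+qm^{-1/2})\log m.\tag{17}$$

The square of the right side is comparable to $V:=c(m+q)\log^2m$, and $c^2\lesssim V$.

Fix $\theta$. Let a row sweep take $v$ to $u=v+\Delta$, and let a column sweep, with triangular matrix $\tilde L$, take $u$ to $u+\tilde\Delta$. Equation (4) gives two expressions for the intermediate gradient:

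$$Hu=(d-c+L^*)\Delta=-(c+\tilde L)\tilde\Delta.$$

Apply (17) to the first expression. Apply it with the axes exchanged to the second. Together they cover every $k\neq0$, so

$$E':=\sum_{k\ne0}\lambda(k)|\hat u(k)|^2\lesssim V\big(\|\Delta\|^2+\|\tilde\Delta\|^2\big).$$

To control the mean of $u$, consider the last row. There $L^*\Delta$ involves only pixels of that row. By (7), the last row of $Hu$ thus has norm $O((c+\lambda_0/m+\log^2m)\|\Delta\|)$. Its inner product with the constant unit vector is

$$m^{-1/2}\sum_l\lambda(0,l)\hat u(0,l)\zeta^{-l}.$$

Isolate the term $l=0$, and bound the others by Cauchy–Schwarz using $\sum_{l\ne0}\lambda(0,l)\lesssim m\log m$. This gives

$$\lambda_0^2|\hat u(0)|^2\lesssim m(c+\lambda_0/m+\log^2m)^2\|\Delta\|^2+E'\,m\log m.$$

Dividing by $\lambda_0$, with $m\lesssim\lambda_0\lesssim n$, we obtain

$$\lambda_0|\hat u(0)|^2\lesssim(c^2+q+\log^4m)\|\Delta\|^2+E'\log m.$$

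The first coefficient is $O(V)$. By (4), therefore,

$$E(u+\tilde\Delta)\le E(u)\lesssim(m+q)\log^3m\,\big(E(v)-E(u+\tilde\Delta)\big).$$

Since $m+q\le2n/g$, we have the next result.

**Theorem 3.** *Assume (H1) and (H2). A row sweep followed by a column sweep removes at least a fraction $g/(Cn\log^3m)$ of the energy of any error. The alternating scan therefore has $T_{1/2}\le C(n/g)\log^3m$.*

At $N=n$, alternation lowers the number of sweeps from about $n^{3/2}$ to at most about $n^{1/2}$. The sets, curvatures and arithmetic per sweep are unchanged. A single processor can carry out the same updates, so in this form the decimated pattern does improve on sequential raster ICD, as [1] anticipated.

### 4.2 Arbitrary Fixed Orders

One might hope instead to repair the algorithm with a better fixed order, or with the hexagonal placement suggested in [1]. The following argument limits all such attempts, and it does not use shift invariance.

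Let $H$ be any real symmetric matrix on the $n^2$ pixels, and partition the pixels into $N$ blocks of $M\ge4$ pixels each. Assume that

$$H\succeq I/\kappa,\qquad E(\mathbf 1)\ge n^3/\kappa,\qquad E(v)\le\kappa\sqrt M\|v\|^2\ \text{ if $v$ sums to zero on each block}.\tag{18}$$

Up to a change in $\kappa$, these conditions follow from (H1) for any tiling by rectangles with sides $O(\sqrt M)$, including the brick tilings which give hexagonal patterns. For the third, the Poincaré inequality on each block gives $v^*Hv\lesssim\sqrt M\|v\|\|\nabla Hv\|\lesssim\sqrt M\|v\|^2$. The conditions also survive any change of the ray weights by bounded factors.

Each block is given its own order, the same in every sweep, and round $t$ updates pixel $t$ of every block. Let $\mathsf C=\operatorname{diag}(c_j)$ contain the substitute curvatures, with $c_j\le\bar c$. Write $H=H_d+L+L^*$, where $H_d$ contains the couplings within rounds and $L$ the couplings to earlier rounds. A valid substitute satisfies $H_d\preceq\mathsf C$.

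In this subsection put $R=2\mathsf C-H_d$ and $K=L-L^*$. Then $0\prec R\preceq2\bar cI$, and as in (4),

$$(R+K)\Delta+H(2v+\Delta)=0,\qquad E(v)-E(v+\Delta)=\Delta^*R\Delta.\tag{19}$$

We first show that $K$ is large relative to $H$. For $a\in\mathbb C^M$, let $Pa$ be the image equal to $a_t/\sqrt N$ on the pixels of round $t$. Then $P$ is an isometry, and $P^*KP$ is the strictly lower part of $P^*HP$ minus its adjoint. Let $\mu=E(\mathbf 1)/n^2\gtrsim n$. By (18) and Cauchy–Schwarz, $P^*HP$ differs from the matrix with all entries $\mu/M$ by a matrix of norm

$$O\big(\sqrt M+(\mu\sqrt M)^{1/2}\big)=O(\mu N^{-1/4}).$$

Take the unit vector $a_t=M^{-1/2}e^{2\pi it/M}$. Direct summation for the constant matrix, and (20) of the Appendix for the remainder, give

$$|(Pa)^*K(Pa)|\ge\frac\mu M\cot\frac\pi M-C\mu N^{-1/4}\log M\gtrsim n,$$

provided $N\ge C\log^4M$ with $C$ large. On the other hand, $E(Pa)\le\kappa\sqrt M=\kappa n/\sqrt N$. The Hermitian eigenproblem $iKu=\sigma Hu$ therefore has a solution with $\sigma$ real, $|\sigma|\gtrsim\sqrt N$ and $E(u)=1$.

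Start from $e^0=u$, and put $\alpha_T=u^*He^T$ and $\Delta_T=e^{T+1}-e^T$. Multiplying (19) by $u^*$ gives

$$(1-i\sigma)\alpha_{T+1}=-(1+i\sigma)\alpha_T-u^*R\Delta_T.$$

We have $u^*Ru\le2\kappa\bar c$ and $\sum_T\Delta_T^*R\Delta_T\le1$. Hence

$$\sqrt{E(e^T)}\ge|\alpha_T|\ge1-\sqrt{2\kappa\bar cT}/|\sigma|.$$

**Theorem 4.** *Assume (18), $M\ge4$ and $N\ge C\log^4M$. For any fixed orders within the blocks, and any fixed valid substitute curvatures at most $\bar c$,*

$$T_{1/2}\ge N/(C\bar c).$$

For the square pattern with $N=n$, every fixed order of the sets thus needs at least of order $n$ sweeps. Two orders used alternately need only $O(\sqrt n\log^3n)$.

Randomization does better still, by a standard argument [14]. Under (H1) and (H2), a round whose set is drawn uniformly at random lowers the energy by at least $\|He\|^2/(cm^2)\gtrsim E(e)/(cm^2)$ on average. The expected gap is then halved in $O(1+N/n)$ sweeps. In particular, one processor choosing pixels at random needs $O(n^2)$ rounds. By Theorem 4, when $C\log^4n\le N\le n$, the $N$ processors need at least of order $n^2$ rounds in the worst case under any fixed order of the sets.

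## 5 Conclusion

In the shift-invariant quadratic model, the supra-linear speed-up of the decimated scan is real but temporary. Widely spaced updates remove smooth errors quickly, but they leave a mode with the period of the blocks which decays more slowly than any mode of the raster scan once the number and size of the blocks are large. For $N\le n$ the worst-case speed-up is $\sqrt N$ up to logarithms. Alternating the scan direction raises it to at least $N^{3/2}$ with no additional arithmetic.

Theorems 1–3 are not proved for non-periodic boundaries, the exact Poisson likelihood or active positivity constraints. We have not evaluated the constants or run simulations, so we do not locate the crossing of the curves for the image sizes used in [1]. Whether the bound of Theorem 3 is attained remains open.

## 6 Appendix: Triangular Parts of the Hessian

Let $X^-$ be the strictly lower triangular part of a $p\times p$ matrix $X$. Repeated halving of the index set writes $X^-$ as a sum of $\lceil\log_2p\rceil$ matrices, each consisting of submatrices of $X$ on disjoint rows and columns. This gives the classical bound (see [7])

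$$\|X^-\|\le\lceil\log_2p\rceil\,\|X\|.\tag{20}$$

By (2), the eigenvalues of $B'$ are $O(\sum_l\langle l\rangle^{-1})=O(\log m)$. The entries of $\Lambda^0$ are at most $\lambda_0/m^2$. Together with (20), these facts prove (7).

Now let $X$ be an $m\times m$ circulant with eigenvalues $\mu(k)\ge0$. Put $\eta(0)=0$ and $\eta(j)=1-j/m$ for $0<j<m$. For $0\le r,s<m$,

$$1_{r>s}=(r-s)/m+\eta\big((r-s)\bmod m\big).$$

Hence $X^-=GX-XG+X_\eta$, where $G=\operatorname{diag}(r/m)$ and $X_\eta$ is the circulant whose kernel is that of $X$ multiplied by $\eta$. Both $r/m$ and $\eta(r)$ have Fourier coefficients $O(1/\langle j\rangle)$, with the normalization $m^{-1}\sum_r$. In the Fourier basis, therefore,

$$|X^-_{kl}|\lesssim\frac{\mu(k)+\mu(l)}{\langle k-l\rangle}+1_{k=l}\sum_j\frac{\mu(j)}{\langle k-j\rangle}.\tag{21}$$

This bound is symmetric in $k$ and $l$. All the estimates below thus hold equally with the triangular matrices replaced by their adjoints.

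Suppose that only $\mu(0)$ is nonzero. Then $X^-$ is supported on row $0$, column $0$ and the diagonal, with entries $O(\mu(0)/\max(\langle k\rangle,\langle l\rangle))$. This proves the statement following (7). Estimating the three pieces separately also gives

$$\big\|\operatorname{diag}\big((\langle k\rangle/m)^{1/2}\big)X^-\big\|\lesssim\mu(0)\sqrt{(\log m)/m}.\tag{22}$$

For a row sweep, write $L=L_b+L_w$, separating the couplings between rows from those within rows. For each fixed $k_1$, $L_b$ acts as the strictly lower part of the circulant with eigenvalues $\lambda(k_1,\cdot)$. For each fixed $k_2$, $L_w$ acts as $\Lambda$.

*The part from $H'$.* Fix $k_1$ and let $k=(k_1,k_2)$, $l=(k_1,l_2)$. Put

$$a_{kl}=\frac1{\langle k-l\rangle}+\frac1{\langle l\rangle\langle k-l\rangle^{1/2}}.$$

We use (2), (21) and the inequality $\langle k\rangle^{1/2}\le\langle l\rangle^{1/2}+\langle k-l\rangle^{1/2}$. They show that the entries of $ZL_b'$ are at most a constant times

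$$\sqrt m\Big(a_{kl}+1_{k=l}\sum_ja_{kj}\Big).$$

The first term of $a_{kl}$ has row and column sums $O(\log m)$. The second has row sums $O(\log m)$ and Frobenius norm $O(\sqrt{\log m})$. Since also $\|L_w'\|\lesssim\log^2m$, we obtain

$$\|ZL'\|\lesssim\sqrt m\log m.$$

*The part from $H^0$.* The matrix $L_b^0$ acts only on $k_1=0$. There (22) applies with $\mu(0)=\lambda_0$, giving $\|ZL_b^0\|\lesssim n\sqrt{(\log m)/m}$. Also $\|L_w^0\|\lesssim q$. These bounds, with the one for $ZL'$, prove (16).

Finally, $\Pi L_b^0=0$. On the range of $\Pi$ we have $\langle k\rangle=\langle k_1\rangle$, so (22) with $\mu(0)=\lambda_0/m$ gives $\|\Pi ZL_w^0\|\lesssim q\sqrt{(\log m)/m}$. This proves (17).
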